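# Per-Task Regret in Group-Fair Reinforcement Learning: The Two-Task Rate Is $K^{4/7}$

Claude

*Autonomous unpublished manuscript*

## Abstract

Song et al. (2025) state that a learner can maintain group fairness on $M$ tasks for $K$ episodes with $\tilde O(\sqrt K)$ regret on *each* task. We determine how much of this guarantee is attainable. Against their benchmark, the fair policy that maximizes the sum of the tasks, every learner has linear worst-case regret on some task. We therefore allow any Pareto-efficient fair benchmark, designed together with the learner. Among bounds polynomial in the size of the MDP, the optimal per-task regret for two tasks is then $K^{4/7}$, up to logarithms. The lower bound holds for every efficient benchmark, with no regularity assumption, and the matching algorithm has zero fairness violations with high probability. For three or more tasks the exponent becomes $2/3$.

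## 1 Introduction

A policy that serves several social groups is often judged on several tasks. Song et al. (2025) require demographic parity on every task throughout learning, and they also measure regret task by task. Their Theorem 1.2 asserts $\tilde O(\sqrt K)$ regret on each task, with a leading term independent of $M$. Such a guarantee is attractive because a gain on one task cannot hide a loss on another.

In this paper, we show that no algorithm and no efficient benchmark can provide it, and we find the rates that replace it.

| Benchmark | $M=1$ | $M=2$ | $M\ge3$ |
|---|---|---|---|
| Maximizer of the sum of tasks | $K^{1/2}$ | $K$ | $K$ |
| Best efficient benchmark | $K^{1/2}$ | $\mathbf{K^{4/7}}$ | $K^{2/3}$ |

The single-task rates are standard. Our main result is the rate $K^{4/7}$. Two scenarios illustrate the difficulty.

**Scenario 1: Nearly tied recommenders.** One policy favors clicks, another favors engagement, and their totals differ by $K^{-1/2}$. A learner cannot tell which has the larger total. A wrong guess barely affects the sum, but it costs a constant per episode on one task.

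**Scenario 2: A primary and a secondary task.** A designer avoids such ties by putting clicks first. The learner must now measure tiny differences in clicks, using policies with poor engagement. Our algorithm repays this loss by giving up a few clicks later, and our benchmark is built so that expensive measurements are needed only when repayment is cheap.

## 2 Related Works

**Fair and Safe Reinforcement Learning.** Liu et al. (2021) obtain zero constraint violation from a safe baseline policy. Satija et al. (2023) adapt their method to group fairness, and Song et al. (2025) extend it to several tasks. Our conservative policy set comes from this line of work. Yu et al. (2024) and Zuo and Stradi (2026) give sharper bounds for safe learning with one scalar objective.

**Multi-Objective Learning.** Mandal and Gan (2022) and Zhang et al. (2024) bound regret in a scalar welfare function. Pareto regret measures distance to the whole efficient frontier, so the comparison point can depend on the run. It can be made $\tilde O(\sqrt K)$ by optimizing one coordinate (Xu and Klabjan, 2023; see also Guan and Xu, 2026). Hüyük and Tekin (2021) study objective-wise regret against a lexicographic optimum. Here the comparison point is fixed by the instance, and we optimize over all rules for fixing it.

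**Stability.** The closest lower bounds are those of Chen and Lu (2026) and Wang et al. (2026), who trade scalar bandit regret against variability of the arm counts. Our Theorem 1 uses the same near-tie phenomenon. An arbitrary benchmark can avoid any prescribed tie, so our main lower bound instead follows the benchmark along an adaptively chosen path of instances. Our selection rule for $M\ge3$ combines the smoothing behind the Steiner point (see Przesławski and Yost, 1989) with an iteration in the spirit of recursive regularization (Allen-Zhu, 2018).

## 3 Per-Task Regret in Finite-horizon MDP

### 3.1 Preliminaries

The groups $z\in\mathcal Z$ share finite state and action sets $\mathcal S,\mathcal A$, a horizon $H$, and known rewards $r_1,\dots,r_M:\mathcal S\times\mathcal A\to[0,1]$. Group $z$ has a known initial distribution and unknown transitions $P_{z,h}$. In episode $k$, the learner selects a list $\pi^k=(\pi^k_z)_z$ of randomized Markov policies and observes one trajectory per group.

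We write $J(\pi_z;P_z,r)$ for the expected return and set $x_m(\pi)=\sum_zJ(\pi_z;P_z,r_m)$. Vector inequalities are coordinatewise, $\mathbf 1$ is the all-ones vector, and $\|\cdot\|$ is the supremum norm.

### 3.2 Group Fairness and Benchmarks

Given $\epsilon\in(0,H]$, a list $\pi$ is *fair* if
$$\operatorname{gap}(\pi):=\max_{m,i,j}|J(\pi_i;P_i,r_m)-J(\pi_j;P_j,r_m)|\le\epsilon .$$

**Assumption 1 (Strictly fair baseline).** The learner knows $\pi^0$ and $\epsilon^0$ with $\operatorname{gap}(\pi^0)\le\epsilon^0<\epsilon$. Put $\Delta=\epsilon-\epsilon^0$.

The set $Q=\{x(\pi):\pi\text{ fair}\}$ is a polytope, since returns are linear in occupancy measures. A *benchmark* assigns a point $f\in Q$ to each instance. It may depend on the entire instance, on $K$, and on the confidence level. It is *efficient* if no other $x\in Q$ satisfies $x\ge f$, and *weakly efficient* if no $x\in Q$ exceeds $f$ in every coordinate. Define
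$$\operatorname{Reg}_f(K)=\max_m\sum_{k=1}^K\big(f_m-x_m(\pi^k)\big).$$
Song et al. use the *sum benchmark*, a maximizer of $\sum_mx_m$ over $Q$.

### 3.3 Algorithm for Zero Fairness Violation

In this subsection and Appendices A and B, we divide $x$ and $Q$ by $|\mathcal Z|H$, so that $Q\subseteq[0,1]^M$.

**Conservative Policy Set.** Fix $\delta\in(0,1)$ and put
$$\iota=\log\frac{4|\mathcal Z||\mathcal S|^2|\mathcal A|HK}{\delta},\qquad C=\frac{240|\mathcal Z|H^3\sqrt{|\mathcal S|^3|\mathcal A|\iota}}{\Delta}.$$
Let $N^k_{z,h}(s,a)$ count visits before episode $k$. Let $\hat P^k$ be the empirical kernel, chosen arbitrarily at unvisited pairs. Define
$$\beta^k_{z,h}=\min\Big\{2,\ 2|\mathcal S|\sqrt{\iota/\max(1,N^k_{z,h})}\Big\},\qquad b^k(\pi)=H\sum_zJ(\pi_z;\hat P^k_z,\beta^k_z).$$
Let $\hat x^k$ and $\widehat{\operatorname{gap}}^k$ be computed under $\hat P^k$. Set $\Pi^k=\{\pi^0\}$ if $b^k(\pi^0)>\Delta/4$, and otherwise
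$$\Pi^k=\{\pi:\widehat{\operatorname{gap}}^k(\pi)+b^k(\pi)\le\epsilon\}.$$
The *width* is $w^k=10b^k/\Delta$, and the *optimistic return* is $\bar x^k=\hat x^k+\frac12w^k\mathbf 1$.

**Benchmark Design for Two Tasks.** For a large absolute constant $c_1$, let
$$\Lambda=\lceil\log_2K\rceil+5,\quad \rho=(c_1C^2\Lambda^4/K)^{3/7},\quad \tau=\rho^{4/3},\quad \mathcal G=\{2^{-j}:0\le j<\Lambda\}.$$
We aim for regret $O(\rho K)$. If $\rho\ge1$, playing $\pi^0$ achieves this against any benchmark, so assume $\rho<1$.

Let $y_{\max}=\max_Qx_1$. For $t\le y_{\max}$, let $\phi(t)=\max\{x_2:x\in Q,\ x_1\ge t\}$. This function is concave, piecewise linear and nonincreasing. Let $\kappa(t)$ be minus its right derivative, with $\kappa(t)=\infty$ for $t\ge y_{\max}$. Thus $\kappa$ is the price of task 1 in units of task 2. Define
$$V(\theta,y)=\int_y^\infty(1-\theta\kappa(t))_+\,dt,\qquad F(y)=\sum_{\theta\in\mathcal G}\theta\,V(\theta,y).$$
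The function $F$ is convex and nonincreasing, vanishes at $y_{\max}$, and is unbounded as $y\to-\infty$. Hence $F(y^*)=\tau$ has a unique solution. Our benchmark is
$$f_1=\min\{y^*+2\rho,\ y_{\max}\},\qquad f_2=\phi(f_1).\tag{1}$$

The algorithm, given in Appendix A, locates $y^*$ within $O(\rho)$. It then maximizes task 2 while keeping task 1 near that level. Its three costs are of order $1/\tau$, $\sqrt\tau/\rho^2$ and $\rho K$, and they balance at $K^{4/7}$.

### 3.4 Theoretical Guarantees

All our lower bounds use two groups, at most 17 states, three actions, $\epsilon^0=1/4$ and $\epsilon=1/2$. Every policy in these instances is fair, so permitting violations would not help.

**Theorem 1 (Sum benchmark).** *Let $M\ge2$, $K\ge1$, and let $f$ be the sum benchmark. Every learner has an instance with $H=3$ on which $\Pr(\operatorname{Reg}_f(K)>K/8)>1/3$.*

Theorem 1.2 of Song et al. is therefore false as stated. Their Lemma A.2 treats a policy that maximizes the sum of the optimistic returns as a maximizer for each single task. We next allow the benchmark to change.

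**Theorem 2 (Two tasks).** *Let $M=2$.*

*(a) There is an absolute $c>0$ such that, for all large $K$, every weakly efficient benchmark $f$ and every learner have an instance with $H=O(\log K)$ on which*
$$\Pr\big(\operatorname{Reg}_f(K)>c\,(K/\log K)^{4/7}\big)>1/3 .$$

*(b) Benchmark (1) is efficient. On every instance, with probability at least $1-\delta$, Algorithm 1 is fair in every episode and*
$$\operatorname{Reg}_f(K)=\tilde O\big(|\mathcal Z|H\,C^{6/7}K^{4/7}\big).$$

A third task changes the exponent once more.

**Theorem 3 (Three or more tasks).** *Let $M\ge3$.*

*(a) Theorem 2(a) holds with $2/3$ in place of $4/7$.*

*(b) For some efficient benchmark and some learner, with probability at least $1-\delta$, every episode is fair and $\operatorname{Reg}_f(K)=\tilde O(|\mathcal Z|HM^{3/2}(CK)^{2/3})$.*

The hard instances have logarithmic size. They therefore exclude every bound of the form $\operatorname{poly}(|\mathcal S|,|\mathcal A|,|\mathcal Z|,H,1/\Delta)K^\gamma$ with a smaller exponent. The upper bounds are proved in Appendix B and the lower bounds in Appendix C.

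## 4 Conclusion

The optimal exponents of per-task regret are $1/2$, $4/7$ and $2/3$ for one, two and more tasks, and each is attainable with zero fairness violations. We have not optimized the polynomial factors. It remains open whether the lower bounds of Theorems 2 and 3 hold at a constant horizon, and whether the two-task benchmark can be made independent of $K$.

## References

- Z. Allen-Zhu. How to make the gradients small stochastically. NeurIPS, 2018.
- Y. Chen, J. Lu. Bandit allocational instability. arXiv:2602.07472, 2026.
- C. Dann, T. Lattimore, E. Brunskill. Unifying PAC and regret. NeurIPS, 2017.
- C. Guan, M. Xu. Are stochastic multi-objective bandits harder than single-objective bandits? arXiv:2604.07096, 2026.
- A. Hüyük, C. Tekin. Multi-objective multi-armed bandit with lexicographically ordered and satisficing objectives. Machine Learning, 2021.
- T. Liu, R. Zhou, D. Kalathil, P. R. Kumar, C. Tian. Learning policies with zero or bounded constraint violation for constrained MDPs. NeurIPS, 2021.
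- D. Mandal, J. Gan. Socially fair reinforcement learning. arXiv:2208.12584, 2022.
- K. Przesławski, D. Yost. Continuity properties of selectors and Michael's theorem. Michigan Math. J., 1989.
- H. Satija, A. Lazaric, M. Pirotta, J. Pineau. Group fairness in reinforcement learning. TMLR, 2023.
- K. Song, R. Jiang, R. Chandra, S. Zhang. Group fairness in multi-task reinforcement learning. arXiv:2503.07817, 2025.
- K. Wang, Y. Ye, H. Zhong. Toward the optimal regret-instability trade-off in multi-armed bandits. arXiv:2608.17841, 2026.
- M. Xu, D. Klabjan. Pareto regret analyses in multi-objective multi-armed bandit. ICML, 2023.
- K. Yu, D. Lee, W. Overman, D. Lee. Improved regret bound for safe reinforcement learning via tighter cost pessimism and reward optimism. arXiv:2410.10158, 2024.
- M. Zhang, R. Deo-Campo Vuong, H. Luo. No-regret learning for fair multi-agent social welfare optimization. arXiv:2405.20678, 2024.
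- Q. Zuo, F. E. Stradi. Toward optimal regret in adversarial MDPs with stochastic hard constraints. arXiv:2610.12153, 2026.

# Supplementary Materials

## A Algorithm for Two Tasks

Every maximization below is over $\pi\in\Pi^k$ and is a linear program in estimated occupancy measures. Without an argument, $x^k,\bar x^k,w^k$ denote values at the selected policy. Given $\theta$ and $y$, put
$$U_i(x)=\theta x_2+\min\{2(x_1-y),\ i(x_1-y)\},\qquad i\in\{0,1\}.$$

**Estimate$(\theta,y,\eta)$.** For $i=0$ and then $i=1$, repeat the following $\lceil(6C/\eta)^2\rceil$ times.

- Select a policy maximizing $U_i(\bar x^k(\pi))$.
- If $\bar x^k_1<y-3w^k$, return $0$ without playing it. Otherwise play it.

Let $\hat U_i$ be the smallest value of $U_i(\bar x^k)$ in run $i$. Return $(\hat U_1-\hat U_0-\eta/2)_+$.

**Compare$(y)$.** Write
$$\hat F_\sigma(t)=\sum_{\theta\in\mathcal G}\theta\cdot\text{Estimate}\big(\theta,t,\max\{\rho,\sigma/(\Lambda\theta)\}\big).$$
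For $\sigma=\tau,\tau/2,\dots$, return *up* if $\hat F_\sigma(y-5\rho)\ge\tau$, and otherwise return *down* if $\hat F_\sigma(y+\rho)\le\tau-2\sigma$. If neither holds, go to the next $\sigma$.

**Algorithm 1.**

1. Maximize $\bar x^k_1$ for $\lceil C^2/\tau\rceil$ episodes. Let $Y$ be the smallest of these maxima.
2. Bisect $[Y-4\sqrt\tau,Y]$ a total of $\Lambda$ times. Keep the upper half if Compare returns *up* at the midpoint, and the lower half otherwise. Let $\hat y$ be the final left endpoint minus $5\rho$.
3. In the remaining episodes, maximize $\bar x^k_2$ subject to $\bar x^k_1\ge\hat y$.

## B Proofs for the Upper Bounds

### B.1 High Probability Good Event

**Lemma 1.** *For any learner, with probability at least $1-\delta$, the following hold for all $k$.*

*(a) Every $\pi\in\Pi^k$ is fair and satisfies $\|\hat x^k(\pi)-x(\pi)\|\le w^k(\pi)/2$.*

*(b) For every $x\in Q$, some $\pi\in\Pi^k$ satisfies $\|\hat x^k(\pi)-x\|\le w^k(\pi)/2$.*

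*(c) The sum of $w^k(\pi^k)$ over any $n$ consecutive episodes is at most $C\sqrt n$.*

*Proof.* Hoeffding's inequality and a union bound give $\|\hat P^k-P\|_1\le\beta^k$ in every row, with probability at least $1-\delta/2$. By Lemma 8, the return errors on any task, summed over groups, are at most $b^k(\pi)$. Since $\Delta\le H$, this proves (a).

If $b^k(\pi^0)>\Delta/4$, then $w^k(\pi^0)/2>1$ and (b) is immediate. Otherwise write $x=x(\pi')$ with $\pi'$ fair. The function $\widehat{\operatorname{gap}}^k+b^k$ is convex in the estimated occupancy measure. It is at most $\epsilon+2b^k(\pi')$ at $\pi'$ and at most $\epsilon-\Delta/2$ at $\pi^0$. Mix these two occupancy measures with weight $\gamma$ on $\pi^0$, where $(1-\gamma)b^k(\pi')=\gamma\Delta/4$. The resulting $\pi$ lies in $\Pi^k$, and
$$\|\hat x^k(\pi)-x\|\le(1-\gamma)b^k(\pi')/\Delta+\gamma\le5b^k(\pi)/\Delta .$$

For (c), fix a group and $n$ consecutive episodes. The sum of $\beta^k$ along their trajectories is at most $6H\sqrt{|\mathcal S|^3|\mathcal A|\iota n}$, by $\sum_{0\le i<N}\max(1,i)^{-1/2}\le3\sqrt N$ and Cauchy–Schwarz. By Azuma–Hoeffding, $\sum_kJ(\pi_z^k;P_z,\beta^k_z)$ exceeds this by at most $2H\sqrt{\iota n}$. This holds for all groups and intervals with probability at least $1-|\mathcal Z|K^2e^{-2\iota}\ge1-\delta/2$. Finally, Lemma 8 with reward $\beta^k_z/2$ gives $J(\pi_z;\hat P^k_z,\beta^k_z)\le3HJ(\pi_z;P_z,\beta^k_z)$. Summing over groups proves (c). ∎

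We work on this event for the rest of Appendix B. In particular, $x^k\le\bar x^k\le x^k+w^k\mathbf 1$, and every point of $Q$ lies below the optimistic return of some policy in $\Pi^k$.

### B.2 Proof for Theorem 2(b)

Let $\theta_{\min}=\min\mathcal G$. We use $\theta_{\min}\le\rho/16$, $\tau\le\rho\le\sqrt\tau$, and $\sqrt\tau/\rho^2=1/\tau$.

Write $F(y)=\int_y^\infty\omega$, where $\omega(t)=\sum_\theta\theta(1-\theta\kappa(t))_+$ is nonincreasing. Let $\mathcal G(t)=\{\theta\in\mathcal G:\theta\kappa(t)<1\}$, and let $\theta^+$ be its largest element. All its other elements satisfy $1-\theta\kappa(t)\ge1/2$, and they sum to $\theta^+-\theta_{\min}$. Hence
$$\omega(t)\ge\frac{\theta^+-\theta_{\min}}2,\qquad\sum_{\theta\in\mathcal G(t)}\theta\le4\omega(t)+\theta_{\min}.\tag{2}$$
The second inequality also holds when $\mathcal G(t)$ is empty.

Put $\sigma^*=\tau-F(y^*+\rho)$ and $D=\phi(y^*)-f_2\in[0,1]$. Here $\sigma^*$ is the accuracy that the search needs, and $D$ is the surplus per episode on task 2 that is available to pay for it.

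**Lemma 2.** *The point $f$ lies in $Q$ and is efficient. Moreover,*
$$y_{\max}-y^*\le3\sqrt\tau,\qquad F(y^*-\rho)\ge\tau+\sigma^*,\qquad\rho\sqrt\tau/3\le\sigma^*\le\tau,$$
$$\frac1{\sigma^*}\Big(1+\frac{y_{\max}-f_1}\rho\Big)\le\frac{24}\tau\Big(1+\frac D\rho\Big).\tag{3}$$

*Proof.* By the definition of $\phi$, some $x\in Q$ satisfies $x\ge f$, and every such $x$ has $x_2=f_2$. Suppose $x_1>f_1$. Then $f_1=y^*+2\rho$, and concavity forces $\kappa=0$ below $x_1$. This gives $F(y^*)\ge2\rho>\tau$, a contradiction. So $x=f$.

Choose $\theta\in\mathcal G\cap[\sqrt\tau,2\sqrt\tau)$. Then $\tau\ge\theta V(\theta,y^*)\ge\theta(y_{\max}-y^*-\theta)$, which gives the first inequality. Convexity of $F$ gives the second. Together with $F(y_{\max})=0$, it also gives
$$\sigma^*\ge\tau\min\{1,\rho/(y_{\max}-y^*)\}\ge\rho\sqrt\tau/3 .$$

If $f_1=y_{\max}$, the last display gives $\sigma^*\ge\tau/2$, and (3) follows. Otherwise $f_1=y^*+2\rho$, so $\kappa^*:=\kappa(y^*+\rho)\le D/\rho\le1/\rho$. At $t=y^*+\rho$ we have
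$$\theta^+\ge\min\{1,1/(2\kappa^*)\}\ge2\theta_{\min}.$$
By (2), $\sigma^*\ge\rho\,\omega(t)\ge\rho\theta^+/4$, so $1/\sigma^*\le8(1+D/\rho)/\rho$. Multiplying by $1+(y_{\max}-f_1)/\rho\le3\sqrt\tau/\rho$ proves (3). ∎

**Lemma 3.** *Let $\eta\ge\rho$ and $y\ge y_{\max}-9\sqrt\tau$. Then Estimate$(\theta,y,\eta)$ returns a value in $[(V(\theta,y)-\eta)_+,V(\theta,y)]$ and uses $O(C^2/\rho^2)$ episodes. Its regret is at most $O(C^2/\tau)$ on task 1, and at most*
$$2+O\Big(\frac{C^2}{\theta\eta}\Big(1+\frac{y_{\max}-f_1}\rho\Big)\Big)$$
*on task 2.*

*Proof.* Since $U_i$ is nondecreasing, $U_i^*:=\max_QU_i$ is the maximum of $t\mapsto U_i(t,\phi(t))$. The right derivative of this function is $2-\theta\kappa(t)$ for $t<y$ and $i-\theta\kappa(t)$ for $t\ge y$.

If $\theta\kappa(y)\ge1$, both maxima are attained in $t\le y$, where the two functions agree. If $\theta\kappa(y)<1$, both functions have slope greater than $1$ below $y$, so $U_0^*=\theta\phi(y)$. In both cases $U_1^*-U_0^*=V(\theta,y)$. In the second case we also have
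$$U_i(x)\le U_i^*-(y-x_1)_+\qquad(x\in Q).\tag{4}$$

By Lemma 1, every selected policy satisfies
$$U_i^*\le U_i(\bar x^k)\le U_i(x^k)+3w^k\le U_i^*+3w^k.\tag{5}$$
If $V(\theta,y)>0$, then (4) and (5) give $\bar x^k_1\ge y-3w^k$. An early return of $0$ is therefore exact. In a completed run some $w^k$ is at most $\eta/6$, so $\hat U_i\in[U_i^*,U_i^*+\eta/2]$. This proves the accuracy claim.

If $\eta>6C$, at most two episodes are played. Otherwise there are at most $144C^2/\eta^2$ episodes, with total width at most $12C^2/\eta$. Each played policy has $x_1^k\ge y-4w^k$. Also $U_i(x^k)\ge U_i(f)-3w^k$ by (5). Hence
$$f_1-x_1^k\le9\sqrt\tau+4w^k,\qquad\theta(f_2-x_2^k)\le2(y_{\max}-f_1)+3w^k .$$
Summing proves both regret bounds. ∎

**Part 1: the search finds $y^*$.** Step 1 gives $Y\in[y_{\max},y_{\max}+\sqrt\tau]$. So the initial interval contains $y^*$, and Lemma 3 applies at every queried level. We claim that, for $\sigma\ge\sigma^*/4$,
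$$F(t+4\rho)-2\sigma\le\hat F_\sigma(t)\le F(t).\tag{6}$$
The upper bound follows from Lemma 3. For the lower bound, put $t'=t+4\rho$. Weights outside $\mathcal G(t')$ contribute zero to $F(t')$ and a nonnegative amount to $\hat F_\sigma(t)$. For the others, $V(\theta,t)\ge V(\theta,t')+4\rho(1-\theta\kappa(t'))$. By (2),
$$\hat F_\sigma(t)\ge F(t')+4\rho\,\omega(t')-\rho\sum_{\theta\in\mathcal G(t')}\theta-\sigma\ge F(t')-\rho\theta_{\min}-\sigma .$$
Since $\rho\theta_{\min}\le\sigma^*/4$, this proves (6).

Compare$(y)$ stops no later than the first $\sigma\le\sigma^*/2$, which exceeds $\sigma^*/4$. Indeed, at that $\sigma$, (6) and Lemma 2 show that the first test succeeds if $y\le y^*$ and the second succeeds if $y>y^*$. By (6), *up* implies $y^*\ge y-5\rho$ and *down* implies $y^*\le y+5\rho$. The final interval has length at most $\rho$, so $y^*-11\rho\le\hat y\le y^*$.

**Part 2: the surplus pays for the search.** Each comparison uses at most $1+\log_2(12\sqrt\tau/\rho)\le\Lambda$ values of $\sigma$. So there are at most $2\Lambda^3$ calls to Estimate, each with $\theta\eta\ge\sigma^*/(4\Lambda)$.

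Apply Lemma 3, inequality (3), and $C^2\Lambda^4/\tau=\rho K/c_1$. For $c_1$ large enough, Steps 1 and 2 together use at most $K/2$ episodes. Their regret is at most $\rho K$ on task 1 and at most $(\rho+D)K/2$ on task 2.

Some point of $Q$ lies above $(y^*,\phi(y^*))$. Hence Step 3 is feasible, and its policies satisfy
$$x_1^k\ge f_1-13\rho-w^k,\qquad x_2^k\ge f_2+D-w^k .$$
Step 3 lasts at least $K/2$ episodes, which cancels the term $DK/2$. Its widths sum to at most $C\sqrt K\le\rho K$. Both regrets are therefore $O(\rho K)$. Multiplying by $|\mathcal Z|H$ completes the proof. ∎

### B.3 Proof for Theorem 3(b)

Let $f=\Phi(Q)$, with $\Phi$ from Lemma 9. If $C^2>K$, playing $\pi^0$ suffices. Otherwise maximize $w^k$ over $\Pi^k$ for $N=\lceil(CK)^{2/3}\rceil$ episodes. In one of them, every policy in $\Pi^k$ has width at most $C/\sqrt N$. By Lemma 1, the polytope $\hat Q=\hat x^k(\Pi^k)$ is then within Euclidean Hausdorff distance $C\sqrt{M/N}$ of $Q$.

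Put $\hat f=\Phi(\hat Q)$, and afterwards maximize $\min_m(\bar x^k_m-\hat f_m)$ over $\Pi^k$. Lemma 1 gives $x^k_m\ge f_m-2\|f-\hat f\|-w^k$. The normalized regret is at most
$$N+2K\|f-\hat f\|+C\sqrt K=\tilde O\big(M^{3/2}(CK)^{2/3}\big).\qquad∎$$

## C Proofs for the Lower Bounds

### C.1 Hard Instances

We take $M\in\{2,3\}$; any further tasks copy task 3. Let $u=(1,-1)$ or $(1,-1,0)$ accordingly.

Fix $n\ge0$ and $H=n+3$. An *entry* is a triple $e=(\mathsf b,j,a)$ of a branch $\mathsf b\in\{\mathsf A,\mathsf B\}$, a level $0\le j\le n$, and an action $a\in\{0,1,2\}$. An instance is an array of vectors $v_e\in\mathbb R^M$ with
$$\sum_j\max_a\|v_{\mathsf b,j,a}\|\le20\quad\text{for each }\mathsf b.\tag{7}$$

The states are a start state with zero reward and the pairs $(\mathsf b,\xi)$ with $\xi\in\{0,1\}^M$, where task $m$ pays $\xi_m$. From the start, action $0$ leads to $(\mathsf A,0)$ and the other actions lead to $(\mathsf B,0)$. At step $j+2$, action $a$ in branch $\mathsf b$ leads to $(\mathsf b,\xi)$, where $\xi$ has independent coordinates. Its mean is $\frac12\mathbf 1+v_{\mathsf b,j,a}/80$ for the first group and $\frac12\mathbf 1$ for the second. By (7), every policy has fairness gap at most $1/4$.

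An *occupancy* $q$ lists the probabilities $q_e$ that the first group uses each entry. Occupancies form a convex set that does not depend on $v$, and $\sum_eq_e=n+1$. After subtracting a constant and multiplying by $80$, the return is $x_v(q)=\sum_eq_ev_e$. We write $Q_v$ and $f(v)$ in these units.

In this appendix $\rho>0$ is a free parameter. Call $q$ *good for $v$* if $x_v(q)\ge f(v)-\rho\mathbf 1$. Each proof derives a contradiction from the following hypothesis.

> **(H)** On every instance $v$, the learner's average occupancy is good for $v$ with probability at least $2/3$.

If (H) fails, some instance has $\operatorname{Reg}_f(K)>\rho K/80$ with probability greater than $1/3$.

**Lemma 4.** *Assume (H). If every $q$ good for $v$ satisfies $\sum_eq_e\|v'_e-v_e\|^2\le1/K$, then some $q$ is good for both $v$ and $v'$.*

*Proof.* All Bernoulli means lie in $[1/4,3/4]$, where $\operatorname{kl}(p,p')\le\frac{16}3(p-p')^2$. If episode $k$ has occupancy $q^k$, its conditional KL divergence is at most $\chi_k=\sum_eq^k_e\|v'_e-v_e\|^2/400$.

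Consider a hybrid environment that uses $v'$ in episode $k$ if $\chi_1+\dots+\chi_k\le1/400$, and $v$ otherwise. Then $\operatorname{KL}(\Pr_v\,\|\,\Pr_{\rm hybrid})\le1/400$. Let $E$ be the event that the average occupancy is good for $v$. Pinsker's inequality gives $\Pr_{\rm hybrid}(E)\ge2/3-0.04$. On $E$ the hybrid always uses $v'$, so $\Pr_{v'}(E)>1/3$. By (H), $E$ meets the event that the average occupancy is good for $v'$. ∎

### C.2 Proof for Theorem 1

Take $n=0$, $\rho=10$ and $\eta=K^{-1/2}$. In $v$, all entries of $\mathsf A$ equal $19u$ and all entries of $\mathsf B$ equal $-19u-\eta\mathbf 1$. In $v'$, they equal $19u-\eta\mathbf 1$ and $-19u$. The sum benchmarks are uniquely $19u$ and $-19u$.

Under (H), Lemma 4 gives a $q$ good for both. Then $x=x_v(q)$ has $x_1\ge9$ and $x_2\ge8$. But $x_1+x_2\le0$ on $Q_v$. ∎

### C.3 Tracking the Benchmark

We now assume (H) for a weakly efficient $f$. Let $n$ be the least integer with $4^{-n}\le\rho$, and assume $n\ge1$ and $\rho^2K\ge n+3$.

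The plan is to turn a line segment of returns while the benchmark keeps its position on it. Turning the whole segment at once would be easy to detect. We first lower the parts far from the benchmark, so that the learner cannot afford to sample them often.

A *chart* for $v$ consists of vectors $o,d$, gaps $g_e\ge0$ and intervals $W\subseteq T$ with two properties. First, $o+Wd\subseteq Q_v$. Second, every occupancy $q$ has a position $t\in T$ with
$$o+td-31\langle q,g\rangle\mathbf 1\le x_v(q)\le o+td-\langle q,g\rangle\mathbf 1.\tag{8}$$
The *margin* of $X\in W$ is its distance to $T\setminus W$, which is infinite if $W=T$. A vector $d$ is *$\alpha$-mixed* if $\max_md_m\ge\alpha$ and $\min_md_m\le-\alpha$.

**Lemma 5 (One step).** *Let $v,v'$ have charts $(o,d,g,W,T)$ and $(o',d',g',W,T)$ with $\alpha$-mixed directions. Suppose $f(v)=o+Xd$, where $X\in W$ has margin at least $100\rho/\alpha$. Suppose also that*

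*(i) $\|(o'+td')-(o+td)\|\le\rho$ for $t\in W$;*

*(ii) $\sum_eq_e\|v'_e-v_e\|^2\le1/K$ whenever $\langle q,g\rangle\le\rho$.*

*Then $f(v')=o'+X'd'$ for some $X'\in W$ with $|X'-X|\le100\rho/\alpha$.*

*Proof.* If $q$ is good for $v$ and has position $t$, then (8) gives $(X-t)d\le(\rho-\langle q,g\rangle)\mathbf 1$. Hence $\alpha|t-X|+\langle q,g\rangle\le\rho$, and $t\in W$. By (ii) and Lemma 4, we may fix such a $q$ that is also good for $v'$. Cauchy–Schwarz gives $\|x_{v'}(q)-x_v(q)\|\le\sqrt{(n+1)/K}\le\rho$. With (i), we obtain
$$f(v')\le o'+td'+3\rho\mathbf 1.\tag{9}$$

Take an occupancy $q'$ realizing $f(v')$, with position $t'$ and total gap $G=\langle q',g'\rangle$. The lower bound in (8), combined with (9), gives $\alpha|t'-t|\le31G+3\rho$.

Suppose $|t'-t|>96\rho/\alpha$. Put $\lambda=96\rho/(\alpha|t'-t|)<1$, so that $\lambda G>3\rho$. The position $t''=t+\lambda(t'-t)\in T$ is within $97\rho/\alpha$ of $X$, so it lies in $W$. Averaging (9) with the upper bound in (8) gives
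$$f(v')\le o'+t''d'+\big(3\rho(1-\lambda)-\lambda G\big)\mathbf 1 .$$
Thus $f(v')$ is strictly below a point of $Q_{v'}$, which is impossible.

So $|t'-X|\le97\rho/\alpha$ and $t'\in W$. Weak efficiency forces $G=0$, and (8) gives $f(v')=o'+t'd'$. ∎

**Needles.** Put $L_j=2^{-j}$. Let $\ell_j=L_j/4$ for $j<n$ and $\ell_n=L_n/2$, so that $\sum_{i\ge j}2\ell_i=L_j$. A *needle* is an instance with
$$v_{\mathsf A,j,a}=o_j+a\ell_jd-g_{\mathsf A,j,a}\mathbf 1,\qquad0\le g_{\mathsf A,j,a}\le L_j^2/2,$$
in which branch $\mathsf B$ is *parked*: $v_{\mathsf B,0,a}=-16\cdot\mathbf 1$ and its other entries vanish. Set $g_{\mathsf B,0,a}=1$, give the other entries of $\mathsf B$ gap zero, and put $o=\sum_jo_j$.

We always start with $o_0=-11u$ and all other $o_j=0$. The direction will satisfy $\|d\|\le3$ and travel a total distance of at most $4$. Each $o_j$ will move at most $2\ell_j$ times as far as $d$. Therefore $\|o+11u\|\le4$, and (7) holds because $11+4+3+\frac23<20$.

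Let $q(\mathsf B)$ be the probability of branch $\mathsf B$, and put $t=\sum_{j,a}q_{\mathsf A,j,a}\,a\ell_j$. Then
$$x_v(q)=o+td-\sum_{j,a}q_{\mathsf A,j,a}\,g_{\mathsf A,j,a}\mathbf 1-q(\mathsf B)(o+16\cdot\mathbf 1).$$
Since $\|o\|\le15$, (8) holds with $T=[0,1]$.

A level is *open* if its three gaps in branch $\mathsf A$ vanish. Suppose that all levels $i\ge j$ are open, and that each level $i<j$ has a selected action $a_i$ of gap zero. Then we have a chart with window
$$W_j=\sum_{i<j}a_i\ell_i+[0,L_j].$$
In an *open needle*, all levels are open and $W_0=T$. Weak efficiency then gives $f=o+Xd$ for some $X\in[0,1]$.

Define $\zeta(\alpha)=800(n+1)\sqrt{\rho^3K/\alpha}$.

**Lemma 6 (Turning).** *Let $\rho\le\alpha\le1/2$ and $\zeta(\alpha)\le1/40$. Suppose $\|d'-d\|\le\alpha$ and every vector in $[d,d']$ is $\alpha$-mixed. From an open needle with direction $d$, we can pass to an open needle with direction $d'$ while changing $X$ by at most $\zeta(\alpha)$ and each $o_j$ by at most $2\ell_j\|d'-d\|$.*

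*Proof.* Let $\nu=\sqrt{\alpha\rho K}$, and let $n'\le n$ be the least $j\ge0$ with $\alpha L_j^2\le\rho$. For $j\le n'$ we have $\alpha L_j^2\ge\rho/4$, so $L_j\nu\ge1$. Consequently
$$k_j:=\lceil3L_j\nu\rceil\le4L_j\nu,\qquad100\rho/\alpha\le\zeta(\alpha)L_j\le L_j/16 .$$
Call level $i$ *closed* if its two unselected actions have gap $\alpha L_i^2$. We prove the following by downward induction on $j\le n'$.

> Suppose the levels $i<j$ are closed, the others are open, and $X$ has margin at least $L_j/8$ in $W_j$. Then we can move the direction along $[d,d']$ by any distance up to $\alpha L_j$, ending with the same gaps, in at most $8(n'-j+1)L_j\nu$ applications of Lemma 5.

This many applications move $X$ by at most $\zeta(\alpha)L_j\le L_j/16$. A margin that starts at $L_j/8$ therefore stays at least $L_j/16$, as Lemma 5 requires. The case $j=0$ proves the lemma.

*Base case $j=n'$.* Move the direction in $k_j$ equal increments $p$, so that $\|p\|^2\le\alpha/(9\rho K)$. At each increment, replace $o_i$ by $o_i-a_i\ell_ip$ for $i<j$.

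Selected entries of closed levels do not move. Each other entry $e$ of a closed level has squared displacement at most $g_e\|p\|^2/\alpha$. The open levels contribute at most $L_j^2\|p\|^2$ to the sum in (ii). That sum is therefore at most $2\rho\|p\|^2/\alpha\le1/K$. Points of the window move by at most $L_j\|p\|\le K^{-1/2}\le\rho$, which gives (i).

*Inductive step.* The three choices of $a_j$ give the left half, middle half and right half of $W_j$. Choose the left half if $X$ lies in the first $3/8$ of $W_j$, the right half if it lies in the last $3/8$, and the middle half otherwise. Then $X$ has margin at least $L_j/8$ in $W_{j+1}$.

Using the window $W_{j+1}$, close level $j$ by increasing its two unselected gaps through
$$\gamma_i=\alpha L_j^2(i/k_j)^2,\qquad i=0,\dots,k_j.$$
Note that $\gamma_1\le1/(9\rho K)$. Condition (i) is trivial. For a step from $\gamma_i$ to $\gamma_{i\pm1}$ with $i\ge1$, the moving entries have total mass at most $\rho/(i^2\gamma_1)$ and move by at most $3i\gamma_1$. The sum in (ii) is then at most $9\rho\gamma_1\le1/K$. For $i=0$ it is at most $\gamma_1^2\le1/K$.

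Next apply the induction hypothesis twice, which is allowed because the margin stays at least $L_j/16=L_{j+1}/8$. Finally reopen level $j$ by running through the $\gamma_i$ in reverse. The total number of steps is at most
$$2k_j+16(n'-j)L_{j+1}\nu\le8(n'-j+1)L_j\nu.\qquad∎$$

Put $d^\star=u+\frac12\mathbf 1$. Call an open needle with $\|o+11u\|\le4$ *aimed* if either $d=d^\star$ and $X\le3/4$, or $d=-d^\star$ and $X\ge1/4$. In both cases the benchmark stays away from the end that lies in direction $d^\star$. Define an aimed $\mathsf B$-needle by exchanging the branches and the first two tasks, which replaces $u$ by $-u$.

**Lemma 7 (Two needles).** *If $\zeta(1/2)\le1/40$, an aimed needle and an aimed $\mathsf B$-needle cannot both exist.*

*Proof.* Let $v^\star$ take branch $\mathsf A$ from the first and branch $\mathsf B$ from the second. Start at the first needle and move the parked branch linearly to its value in $v^\star$, in $k=\lceil40\sqrt{\rho K}\rceil$ equal steps. Condition (7) is preserved by convexity.

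Every point of the final $\mathsf B$-segment is within $6$ of $11u$. The point $o+22d^\star$ is within $4$ of $11u+11\cdot\mathbf 1$. So at interpolation time $\lambda\in[0,1]$, every return of branch $\mathsf B$ lies below $o+22\lambda d^\star$ by between $1$ and $31$ in each coordinate.

Hence (8) holds throughout with the same gaps and $W=[0,1]$. We take $T=[0,\infty)$ if $d=d^\star$ and $T=(-\infty,1]$ otherwise. The direction is $\frac12$-mixed, and the initial margin is at least $1/4$.

Condition (i) is trivial, and the sum in (ii) is at most $\rho(40/k)^2\le1/K$. The total change in $X$ is at most $200\rho k\le4\zeta(1/2)\le1/10$, so the margin stays large enough for Lemma 5. Thus $f(v^\star)$ lies on the $\mathsf A$-segment. By symmetry it also lies on the $\mathsf B$-segment. These segments are within $6$ of $-11u$ and $11u$ respectively, so they are disjoint. ∎

### C.4 Proof for Theorem 2(a)

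Let $\rho=c_0K^{-3/7}(\log K)^{-4/7}$. Let $\alpha_0$ be the largest power of two with $\alpha_0\le(2\rho K)^{-1/2}$. Then $n=O(\log K)$ and
$$\zeta(\alpha_0)=O\big(\rho^{7/4}K^{3/4}\log K\big)=O(c_0^{7/4}).$$
Fix $c_0$ so that $\zeta(\alpha_0)\le1/40$. For large $K$, the conditions on $n$ and $\rho$ in C.3 hold, and $4\rho\le\alpha_0\le1/2$. Assume (H).

Start from the open needle with $d=(-\alpha_0,-2-\alpha_0)$. Both coordinates are negative, so its benchmark is $o$. By the second coordinate of (8), every good occupancy has position $t\le\rho/2$.

Change the direction to $d'=(\alpha_0,\alpha_0-2)$, keeping every $o_j$. For occupancies good for the first needle,
$$\sum_eq_e\|v'_e-v_e\|^2=4\alpha_0^2\sum_{j,a}q_{\mathsf A,j,a}(a\ell_j)^2\le4\alpha_0^2t\le1/K .$$
By Lemma 4, one of them is also good for the new needle, whose benchmark is $o+Xd'$. The first coordinate gives $\alpha_0X-\rho\le\alpha_0t$. Hence $X\le2\rho/\alpha_0\le1/2$.

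Apply Lemma 6 to turn $(\alpha,\alpha-2)$ into $(2\alpha,2\alpha-2)$, successively for $\alpha=\alpha_0,2\alpha_0,\dots,1/2$. This reaches $u$. One more turn with $\alpha=1/2$ reaches $d^\star$. The direction travels at most $2$ in all, and $X$ changes by at most
$$\zeta(\alpha_0)\Big(1+\sum_{i\ge0}2^{-i/2}\Big)\le1/8 .$$
The resulting needle is aimed. The symmetric construction gives an aimed $\mathsf B$-needle, contradicting Lemma 7. So (H) fails, and $\rho K/80=\frac{c_0}{80}(K/\log K)^{4/7}$. ∎

### C.5 Proof for Theorem 3(a)

Let $\rho=c_0K^{-1/3}(\log K)^{-2/3}$, with $c_0$ small enough that $\zeta(1/2)\le1/40$. Take $K$ large, assume (H), and start from the open needle with $d=u$.

If $X\le1/2$, turn directly to $d^\star$. Otherwise follow the path
$$(1,-1,0)\to(1,0,-1)\to(0,1,-1)\to(-1,1,0)\to-d^\star .$$
Every direction on either path is $\frac12$-mixed. At most seven applications of Lemma 6 with $\alpha=1/2$ are needed, and they change $X$ by at most $7/40<1/4$. The final needle is aimed. The symmetric construction again contradicts Lemma 7. ∎

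## D Supporting Lemmas

**Lemma 8** (from the value difference lemma; Dann et al., 2017, Lemma E.15). *If $\|P_h(\cdot|s,a)-P'_h(\cdot|s,a)\|_1\le\beta_h(s,a)$ everywhere, then every policy $\pi$ and every possibly step-dependent reward $r$ with values in $[0,1]$ satisfy*
$$|J(\pi;P,r)-J(\pi;P',r)|\le H\min\{J(\pi;P,\beta),\,J(\pi;P',\beta)\}.$$

**Lemma 9 (Stable efficient selection).** *There is a map $\Phi$ that selects an efficient point from each nonempty compact convex $Q\subseteq[0,1]^M$, with the following property. If $Q,Q'$ have Euclidean Hausdorff distance at most $\eta\in(0,\sqrt M]$, then*
$$\|\Phi(Q)-\Phi(Q')\|_2=O\big(M\eta\log^3(2\sqrt M/\eta)\big).$$

*Proof.* Let $\mathsf P_Q$ be Euclidean projection onto $Q$, and let $\xi$ be a standard Gaussian vector. Put $t_j=4\sqrt M\,2^{-j}$ and $\sigma_j=t_j/(32\sqrt M(j+1)^2)$. Starting from $y_0=0$, define
$$y_{j+1}=\mathbb E\,\mathsf P_Q(y_j+t_j\mathbf 1+\sigma_j\xi),\qquad p_j=\mathsf P_Q(y_j+t_j\mathbf 1),\qquad G_j=(p_j-y_j)/t_j .$$

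*Efficiency.* Projection is nonexpansive, so $\|y_{j+1}-p_j\|_2\le\sigma_j\sqrt M$. The vector $\mathbf 1-G_j$ is an outer normal to $Q$ at $p_j$, so $p_j=\mathsf P_Q(p_j+t_{j+1}(\mathbf 1-G_j))$. Comparing this with $p_{j+1}$ gives
$$\|G_{j+1}\|_2\le\|G_j\|_2+\frac{2\sigma_j\sqrt M}{t_{j+1}}=\|G_j\|_2+\frac1{8(j+1)^2}.$$
Since $\|G_0\|_2\le1/4$, all $\|G_j\|_2$ are at most $1/2$. Hence $\|y_{j+1}-y_j\|_2\le t_j$. Both $y_j$ and $p_j$ converge to a point $\Phi(Q)\in Q$, which is within $2t_j$ of $y_j$. Any limit point of $\mathbf 1-G_j$ is a strictly positive outer normal there, so $\Phi(Q)$ is efficient.

*Stability.* Let $\psi=\frac12(\operatorname{dist}_{Q'}^2-\operatorname{dist}_Q^2)$. Then $\mathsf P_Q-\mathsf P_{Q'}=\nabla\psi$ and $|\psi|\le\eta(\operatorname{dist}_Q+\eta/2)$. At $y=y_j+t_j\mathbf 1$ we have $\operatorname{dist}_Q(y)\le2\sqrt Mt_j$. When $\eta\le t_j$, Gaussian integration by parts and Cauchy–Schwarz give
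$$\|\mathbb E\nabla\psi(y+\sigma_j\xi)\|_2\le\frac{(\mathbb E\,\psi(y+\sigma_j\xi)^2)^{1/2}}{\sigma_j}\le\frac{4\sqrt Mt_j\eta}{\sigma_j}=128M(j+1)^2\eta .$$
The update for $Q'$ is nonexpansive, so these errors add. Let $j'$ be the first index with $t_{j'}<\eta$. The two iterates at index $j'$ differ by at most $128Mj'^3\eta$, and each is within $2\eta$ of its limit. Since $j'=O(\log(2\sqrt M/\eta))$, the claim follows. ∎
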